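# The Optimal Communication–Variance Trade-off for Many Large Interacting Particle Filters under Strong Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel implementations of particle Markov chain Monte Carlo run one bootstrap filter per processor and let the processors exchange particles. We determine how accurate the likelihood estimate can be for a given amount of such communication, for strongly mixing models and in the limit of many large filters. Let $\sigma^2\to\infty$ be the leading-order variance of the log-likelihood estimate of one filter, assumed linear in the data length. Let the number $m$ of processors be at least of order $\sigma^2$ and subexponential in $\sigma^2$. If processors may receive particles $T$ times in total, with $T$ of order $\sigma^4$, the best attainable estimate is asymptotically lognormal with log-variance
$$\frac{\sigma^4}{4T}\coth\frac{m\sigma^2}{4T}.$$
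The lower bound holds in the convex order. It covers all unbiased interactions, however adaptive, that do not raise the expected weight of a filter receiving no particles. These include the Augmented Island Resampling Particle Filter. The bound is attained by a new rule that never equalises the filter weights, but resamples the filters onto a fixed geometric sequence of weights.

## 1 Introduction

Particle Markov chain Monte Carlo (PMCMC) [1] replaces the likelihood of a hidden Markov model by an unbiased estimate from a particle filter. It works well when the logarithm of this estimate has a variance of order one [9]. This takes a number of particles proportional to the length of the data record [3], so long records call for parallel hardware.

A natural design gives each of $m$ processors a bootstrap particle filter (BPF) with $M$ particles. If the filters never interact, $m$ must grow exponentially with the record length [14, 22]. If they interact freely, they can behave like one filter with $mM$ particles, but particles must then be moved all the time. Proposed compromises include local exchange [4, 15], resampling of whole filters [8, 21], adaptive or sparse connections [18, 20, 22], and butterfly interactions [16]. Heine [14] studied the butterfly-based Augmented Island Resampling Particle Filter (AIRPF) for PMCMC, with interactions triggered by a low effective number of filters (ENF).

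These works analyse particular schemes or give sufficient conditions for stability. They leave open the underlying design question. For a given amount of communication, how accurate can the likelihood estimate be, and which scheme achieves this?

### 1.1 Contributions

We answer this question asymptotically, under the mixing assumption of [14] and in the regime of Assumption 2 below. Let $\sigma^2$ be the leading-order variance of the log-likelihood estimate of one filter, and call each reception of particles by a processor a *transfer*. With $T$ transfers, the optimal log-variance is
$$
s^2=\frac{\sigma^4}{4T}\coth\frac{m\sigma^2}{4T}. \tag{1}
$$
The model enters only through $\sigma^2$. For large $T$, (1) approaches the value $\sigma^2/m$ of a centralised filter. It also gives $Ts^2\ge\sigma^4/4$, which no subexponential number of processors can circumvent.

Our first contribution is the lower bound (Theorem 3.1(a)). It applies to schemes that know the model, all the data and all the particles, and that send messages of any size. It holds in the convex order, which is the order used to compare pseudo-marginal algorithms [2]. It therefore bounds both the variance of the estimate and the acceptance probability of particle marginal Metropolis–Hastings (PMMH).

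Our second contribution is an algorithm that attains (1) (Theorems 2.3 and 3.1(b)). It uses only the filter weights, and the number of particles per message may grow arbitrarily slowly. It keeps the weights unequal on purpose. Compared with periodic resampling to equal weights, this reduces the loss at low transfer rates $r$ from exponential to linear in $1/r$ (Section 4).

Resampling to unequal weights is an old idea [10–12], as is systematic resampling [17]; its ordered versions are studied for nearly equal weights in [5]. What is new here is the particular weight profile, its optimality, and formula (1). The lower bound is a verification argument of the kind used for portfolio rebalancing with transaction costs [6]. Its last step adapts a comparison argument from option pricing [19].

### 1.2 Formal problem statement

Let $X_0,\dots,X_{n-1}$ be a Markov chain with initial law $\pi_0$ and kernels $K_t$, and let $g_t>0$ be the likelihood of a fixed observation $y_t$. The model parameter is suppressed. We wish to estimate $Z=\mathbb E\prod_{t<n}g_t(X_t)$.

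Put $K_0(x,\cdot)=\pi_0$. Let $\nu_t$ be the law of $X_{t-1}$ given $y_0,\dots,y_{t-1}$, with $\nu_0$ arbitrary, and let $\pi_t=\nu_tK_t$. Define
$$F_n=1,\qquad H_t=g_tF_{t+1},\qquad F_t=K_tH_t,$$
so that $F_0\equiv Z$, and set
$$
v_t=\frac{\pi_t(H_t^2)}{\pi_t(H_t)^2}-1,\qquad V=\sum_{t<n}v_t,\qquad \sigma^2=\frac VM .
$$
Here $V$ is the usual asymptotic variance of the BPF likelihood estimate [3, 7].

A *filter* is a pair $(W,\eta)$, where $W\ge0$ is a weight and the *cloud* $\eta$ is the empirical measure of $M$ particles. *Step $t$* consists of three operations.

1. Move the particles independently according to $K_t$, giving $\tilde\eta$.
2. Multiply $W$ by $\tilde\eta(g_t)$.
3. Draw $M$ new particles independently from $\Psi(\tilde\eta)\propto g_t\tilde\eta$.

A *scheme* consists of $m$ filters whose deterministic initial weights sum to one. For $t=0,\dots,n-1$, all filters perform step $t$, independently given the past. Between consecutive steps, an *interaction* chooses a random set $\mathcal R$ of *receivers* and new filters $(W'_k,\eta'_k)$, with $\eta'_k=\eta_k$ for $k\notin\mathcal R$. We require that, for all bounded $\varphi$ and all $k$,
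$$
\mathbb E\Big[\sum_kW'_k\eta'_k(\varphi)\,\Big|\,\text{past}\Big]=\sum_kW_k\eta_k(\varphi), \tag{I1}
$$
$$
\mathbb E\big[W'_k\mathbf 1(k\notin\mathcal R)\,\big|\,\text{past}\big]\le W_k. \tag{I2}
$$
Condition (I1) is lack-of-bias. Condition (I2) says that a processor cannot gain weight, on average, without being sent particles. Nothing else is required, and weights may be communicated for free.

The estimate $\hat Z$ is the sum of the final weights, and $R=\hat Z/Z$. The number of transfers $T$ is the sum of $|\mathcal R|$ over all interactions.

Suppose that an interaction replaces filters by copies, and that the copies of each filter have expected total weight equal to its weight. Then (I1) and (I2) hold. AIRPF has this property for every threshold, because its stage matrices are doubly stochastic. Independent BPFs form the scheme with $T=0$.

The model, $m$ and $M$ may depend on $n$, and limits are taken as $n\to\infty$.

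**Assumption 1.** There is a fixed $\kappa>1$ such that $g_t(x)\le\kappa g_t(x')$ and $K_t(x,\cdot)\le\kappa K_t(x',\cdot)$ for all $t,x,x'$.

**Assumption 2.** We have $M\to\infty$, $\sigma^2\to\infty$, and $n\le C_1V$ for a fixed $C_1$. Moreover, $m/\sigma^2\to\mu\in(0,\infty]$ and $\log m=o(\sigma^2)$.

The case $\mu<\infty$ is the usual PMCMC scaling, with $mM$ proportional to $n$. No relation between $m$ and $M$ is imposed.

We write $\Lambda(\tau)$ for a lognormal variable with mean one and log-variance $\tau$. Positive constants $c,C$ may depend on fixed parameters, but not on $n$.

### 1.3 Organisation

Section 2 introduces the algorithm and computes its variance and its number of transfers. Section 3 proves that no scheme does better. Section 4 compares it with resampling to equal weights.

## 2 Geometric Profile Resampling

For $z\ge0$, define the *profile*
$$
w_j=\frac{e^{2zj/m}}{\sum_{i=1}^me^{2zi/m}},\qquad j=1,\dots,m.
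$$
Geometric Profile Resampling (GPR) has three further parameters: an epoch length $\delta>0$ in units of $M$ steps, a group size $G$, and a message size $B$.

**Algorithm 1 (GPR).** Start with $W_k=w_k$ and repeat the following.

1. Run the filters without interaction for $\lceil\delta M\rceil$ steps, called an *epoch*. When the data end, return $\sum_kW_k$.
2. Put $\bar W=\sum_kW_k$ and $\omega_k=W_k/\bar W$. Partition $[0,1)$ into intervals of lengths $\omega_k$, in increasing order of length. Partition it a second time into *slots* of lengths $w_1,\dots,w_m$, in this order.
3. Divide the slots into consecutive groups of $G$, the last possibly smaller. For each group, draw an independent uniform $\upsilon\in[0,1)$ and mark the point at fraction $\upsilon$ of each of its slots. A slot *selects* the filter whose interval contains its mark.
4. Each selected filter stays on its processor and takes the first slot that selected it. The other slots go, one each, to the processors whose filters were not selected.
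5. Each of these latter processors receives $B$ independent draws from the cloud selected by its slot. It forms its new cloud by drawing $M$ times from them with replacement.
6. The processor holding slot $j$ sets its weight to $w_j\bar W$.

The idea is that the logarithms of the $w_j$ are equally spaced. Independent multiplicative noise of mean one leaves such a profile unchanged except near its two ends. In the interior, the filters merely exchange ranks, which requires no transfers.

### 2.1 Lack-of-bias

The mark of slot $j$ is uniform in that slot. Hence slot $j$ selects filter $k$ with probability $1/w_j$ times the length of the overlap of their intervals. The slots selecting filter $k$ therefore have expected total length $\omega_k$. Since the subsampling in line 5 is unbiased, (I1) and (I2) follow, and GPR is a scheme. We shall see next that every scheme has $\mathbb E\hat Z=Z$.

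### 2.2 Twisted weights

For a filter at time $t$, that is, just before step $t$, define
$$
U=\frac{W\eta(F_t)}Z,\qquad h=\frac{\eta(F_t)}{\nu_t(F_t)}\in[\kappa^{-1},\kappa].
$$
Step $t$ multiplies the *twisted weight* $U$ by a factor $1+\zeta$, whose law depends only on $t$ and $\eta$. Put $q_t(\eta)=M\,\mathbb E\zeta^2$.

Let $r_t=\nu_t(F_t^2)/\nu_t(F_t)^2-1$ and $d_t=v_t-r_t+r_{t+1}$. Since $r_0=r_n=0$,
$$
\sum_{t<n}d_t/M=\sigma^2. \tag{2}
$$

**Lemma 2.1.** *Under Assumption 1, with $M\ge2$ and $\rho=1-\kappa^{-2}$, the following hold.*

*(a) $\mathbb E\zeta=0$, $\ \kappa^{-3}\le1+\zeta\le\kappa^3$, $\ q_t(\eta)\le C$ and $\mathbb E\zeta^4\le CM^{-1}\mathbb E\zeta^2$.*

*(b) $q_t(\eta)\ge c\,d_t\ge0$ for every cloud $\eta$.*

*(c) If $\eta$ results from $\ell$ steps without interaction, started from an arbitrary cloud at time $t-\ell$, then*
$$\|q_t(\eta)-d_t\|_2+\|h-1\|_2\le C(\rho^\ell+M^{-1/2}).$$

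*Proof.* The functions $F_t$ and $H_t$ vary by factors of at most $\kappa$ and $\kappa^2$, respectively. If $\eta'$ is the new cloud, then $1+\zeta=(1+\zeta_1)(1+\zeta_2)$, where
$$
1+\zeta_1=\frac{\tilde\eta(H_t)}{\eta(F_t)},\qquad 1+\zeta_2=\frac{\eta'(F_{t+1})}{\Psi(\tilde\eta)(F_{t+1})}.
$$
Given what precedes it, each $\zeta_i$ is an average of $M$ independent, centred, bounded variables. Such an average has variance at most $C/M$, and fourth moment at most $C/M$ times its variance. Since $\zeta=\zeta_1+(1+\zeta_1)\zeta_2$ is an orthogonal sum, (a) follows, and
$$
q_t(\eta)=\frac{\int\eta(dx)\operatorname{Var}_{K_t(x,\cdot)}(H_t)}{\eta(F_t)^2}+\mathbb E\bigg[(1+\zeta_1)^2\,\frac{\operatorname{Var}_{\Psi(\tilde\eta)}(F_{t+1})}{\Psi(\tilde\eta)(F_{t+1})^2}\bigg]. \tag{3}
$$

At $\eta=\nu_t$, the first term of (3) equals $v_t-r_t\ge0$. By Assumption 1, the variances of $H_t$ under different rows of $K_t$ differ by a factor of at most $\kappa$. So the first term is at least $c(v_t-r_t)$ for every $\eta$.

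For the second term, note that $\Psi(\tilde\eta)\ge\kappa^{-1}\tilde\eta$, and that the moved particles are independent with laws at least $\kappa^{-2}\nu_{t+1}$. Writing a variance as half the mean squared difference of two draws gives
$$\mathbb E\operatorname{Var}_{\tilde\eta}(F_{t+1})\ge(1-M^{-1})\kappa^{-4}\operatorname{Var}_{\nu_{t+1}}(F_{t+1}).$$
So the second term is at least $cr_{t+1}$, which proves (b).

For (c) we use the standard stability argument [7]. The exact filtering map from an earlier stage to time $t$ has the form $\Phi(\lambda)(\varphi)=\lambda(\Gamma P\varphi)/\lambda(\Gamma)$. Here $\Gamma>0$ varies by a factor of at most $\kappa^2$. The kernel $P$ is a product of $j$ Markov kernels, one for each intervening move, in which every row dominates $\kappa^{-2}$ times any other row. Thus $\operatorname{osc}(P\varphi)\le\rho^j\operatorname{osc}(\varphi)$. Moreover,
$$
\Phi(\lambda)(\varphi)-\Phi(\lambda')(\varphi)=\frac{(\lambda-\lambda')\big(\Gamma[P\varphi-\Phi(\lambda')(\varphi)]\big)}{\lambda(\Gamma)}.
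$$
Each sampling operation therefore contributes at most $C\rho^jM^{-1/2}\operatorname{osc}(\varphi)$ in $L^2$, and the initial cloud contributes at most $\rho^\ell\operatorname{osc}(\varphi)$. Summing,
$$\|\eta(\varphi)-\nu_t(\varphi)\|_2\le C(\rho^\ell+M^{-1/2})\operatorname{osc}(\varphi).$$

This gives the bound on $h$. Finally, replacing $\tilde\eta$ by $\eta K_t$ and $\zeta_1$ by zero changes (3) by $O(M^{-1/2})$. Normalise $g_t$ and $F_{t+1}$ to have supremum one. The resulting expression is then a uniformly Lipschitz function of finitely many integrals $\eta(\varphi)$ with $|\varphi|\le1$, and it equals $d_t$ at $\eta=\nu_t$. ∎

For any scheme, let $S=\sum_kU_k$. By Lemma 2.1(a) and (I1), $S$ is a martingale along the sequence of steps and interactions. It starts at $1$ and ends at $R$, so $\mathbb ER=1$.

When $S>0$, put $p_k=U_k/S$. Step $t$ multiplies $S$ by $1+\bar\zeta$, where $\bar\zeta=\sum_kp_k\zeta_k$. Conditionally on the past,
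$$
\alpha_t:=\mathbb E\bar\zeta^2=\frac1M\sum_kp_k^2q_t(\eta_k)\le\frac CM,\qquad \mathbb E|\bar\zeta|^3\le C\alpha_tM^{-1/2}. \tag{4}
$$
Indeed, $\mathbb E\bar\zeta^4\le3\alpha_t^2+\sum_kp_k^4\mathbb E\zeta_k^4\le C\alpha_t/M$, and the last bound follows by Cauchy–Schwarz. We set $\alpha_t=0$ when $S=0$.

**Lemma 2.2.** *For each $n$, let $(\zeta_i)$ be a finite martingale difference sequence with $c\le1+\zeta_i\le C$. Suppose that, in probability, the conditional variances sum to a constant $\tau$ in the limit and the conditional absolute third moments sum to zero. Then $\prod_i(1+\zeta_i)\Rightarrow\Lambda(\tau)$.*

*Proof.* The martingale central limit theorem [13, Section 3.2] gives $\sum_i\zeta_i\Rightarrow N(0,\tau)$. The third moment condition also gives $\sum_i\zeta_i^2\to\tau$ and $\sum_i|\zeta_i|^3\to0$ in probability. Now use $\log(1+\zeta)=\zeta-\zeta^2/2+O(|\zeta|^3)$. ∎

### 2.3 Variance and communication cost

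Let $\Delta_j$ be the sum of $d_t/M$ over epoch $j$. Then $\sum_j\Delta_j=\sigma^2$ and $\Delta_j\le C\lceil\delta M\rceil/M$. We read $z\coth z$ as $1$ at $z=0$.

**Theorem 2.3.** *Suppose Assumptions 1 and 2 hold with $\mu<\infty$. Run GPR with fixed $z,\delta,G$ and with $B\to\infty$. Put*
$$
s_n^2=\frac{z\coth z}m\sum_j\big(e^{\Delta_j}-1\big).
$$

*(a) Along any subsequence with $s_n^2\to s^2$, we have $R\Rightarrow\Lambda(s^2)$ and $\operatorname{Var}R\to e^{s^2}-1$.*

*(b) If $z>0$, then*
$$
\frac T{m\sigma^2}\le\frac1{4z}+\frac{2C_1}{\delta G}+o_{\mathbb P}(1).
$$
*If $z=0$, then $T/(m\sigma^2)$ is within $2C_1/(\delta G)+o_{\mathbb P}(1)$ of $\sigma^{-2}\sum_j\mathbb E(\Lambda(\Delta_j)-1)_+$.*

*Proof.* There are at most $C_1\sigma^2/\delta=O(m)$ interactions. All estimates for a single epoch below are uniform over epochs. To prove such an estimate, it suffices to take an arbitrary sequence of epochs, and a subsequence along which $\Delta_j$ converges to some $\Delta$.

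Put $a_z=z\coth z-z$ and $b_z=z\coth z+z$. We have $c\le mw_j\le C$, and
$$
\sum_jw_j\delta_{mw_j}\Rightarrow\text{Uniform}[a_z,b_z],\qquad m\sum_jw_j^2\to z\coth z, \tag{5}
$$
where the limit law is $\delta_1$ if $z=0$.

*Step 1: one epoch.* Label the filters by their slots at the start of the epoch. Let $\xi_k$ be the factor by which $U_k$ changes during the epoch. Given the start, the $\xi_k$ are independent with mean one.

By Lemma 2.1(a), $\mathbb E(1+\zeta)^r\le1+C_r/M$ for every real $r$. Hence all positive and negative moments of $\xi_k$ are bounded. By Lemma 2.1(c), the conditional variances of its factors sum to $\Delta+o(1)$ in $L^1$. So Lemma 2.2 gives $\xi_k\Rightarrow\Lambda(\Delta)$, uniformly in the initial cloud. The same statements hold for any initial part of the epoch.

Let $h_k^-$ and $h_k^+$ be the values of $h$ at the start and end of the epoch. At the end,
$$
\omega_k\propto w_k\,\xi_k\,h_k^-/h_k^+ . \tag{6}
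$$
By Jensen's inequality, $(\sum_kw_k\xi_k)^{-r}\le\sum_kw_k\xi_k^{-r}$ for $r>0$. Thus $m\omega_k$ has bounded moments of all orders, and so does $mp_k$ at any time in the epoch. Lemma 2.1(c) and Cauchy–Schwarz then give
$$
\mathbb E\sum_k\omega_k(h_k^+-1)^2\to0. \tag{7}
$$
The slots selecting filter $k$ have expected total length $\omega_k$. Subsampling changes $h$ by a centred amount of variance at most $C(B^{-1}+M^{-1})$. So (7), applied to the preceding epoch, yields
$$
\mathbb E\sum_kw_k(h_k^--1)^2\to0. \tag{8}
$$
In the first epoch $h_k^-=1$, so (8) holds there too.

*Step 2: the variance.* Consider a time $t$ in the epoch. Let $\Delta(t)$ be the part of $\Delta_j$ accumulated so far, and let $\xi_k(t)$ be the corresponding part of $\xi_k$. Then $p_k\propto w_kh_k^-\xi_k(t)$. By conditional independence, (5), (8) and the moment bounds,
$$
\mathbb E\Big|m\sum_kp_k^2-z\coth z\;e^{\Delta(t)}\Big|\to0
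$$
uniformly in $t$.

By Lemma 2.1(c) and Cauchy–Schwarz, replacing $q_t(\eta_k)$ by $d_t$ in (4) changes $m\alpha_t$ by at most $C(\rho^\ell+M^{-1/2})/M$ in $L^1$, where $\ell$ is the number of steps since the epoch began. Summing over the epoch produces a Riemann sum:
$$m\sum_{t\in\text{epoch }j}\alpha_t=z\coth z\,(e^{\Delta_j}-1)+o(1)\quad\text{in }L^1.$$
Summing over the $O(m)$ epochs gives $\sum_t\alpha_t-s_n^2\to0$ in $L^1$.

An interaction multiplies $S$ by $\sum_jw_jh'_j/\sum_k\omega_kh_k^+$, where $h'_j$ belongs to the new filter in slot $j$. This factor lies in $[\kappa^{-2},\kappa^2]$. The groups are independent, and each has total length at most $CG/m$. Applying Cauchy–Schwarz within each group bounds the conditional variance of the factor by
$$
\frac{CG}m\sum_k\omega_k(h_k^+-1)^2+\frac Cm\Big(\frac1B+\frac1M\Big). \tag{9}
$$
By (7), the sum of (9) over all interactions tends to zero in $L^1$. Lemma 2.2 and (4) now give the convergence in law.

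Each epoch multiplies $S$ by an average of the $\xi_k$ with weights at most $C/m$. Each interaction multiplies it by a bounded factor with variance at most $C/m$. In both cases the conditional third moment of the factor is at most $1+C/m$. Hence $\mathbb ER^3\le C$, which completes (a).

*Step 3: the transfers.* Let $N_k$ be the number of slots selecting filter $k$, so that $|\mathcal R|=\sum_k(N_k-1)_+$. For $u\in[0,1)$, let $w(u)$ and $\omega(u)$ be the lengths of the slot and of the filter interval containing $u$. Put $\lambda_k=\int du/w(u)$, with the integral taken over the interval of filter $k$. Then $\mathbb EN_k=\lambda_k$, given the weights.

Rescale $[0,1)$ so that every slot has length one. The marks of a group are then spaced one unit apart, and interval $k$ has length $\lambda_k$. If that interval lies within one group, then $N_k\in\{\lfloor\lambda_k\rfloor,\lceil\lambda_k\rceil\}$, so $\mathbb E(N_k-1)_+=(\lambda_k-1)_+$. If it crosses $i\ge1$ group boundaries, then $N_k\le\lambda_k+i+1$. Together with Jensen's inequality, this gives
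$$
0\le\mathbb E\big[|\mathcal R|\,\big|\,\text{past}\big]-\sum_k(\lambda_k-1)_+\le\frac{2m}G. \tag{10}
$$

Define the tail functions
$$\mathsf P(x)=\sum_k\omega_k\mathbf 1(m\omega_k>x),\qquad \mathsf Q(x)=\sum_jw_j\mathbf 1(mw_j>x).$$
The integral of $1/\omega(u)$ over each filter interval is one, and both $w(u)$ and $\omega(u)$ are non-decreasing. Therefore
$$
\frac1m\sum_k(\lambda_k-1)_+\le\int_0^1\Big(\frac1{mw(u)}-\frac1{m\omega(u)}\Big)_+du=\int_0^\infty\big(\mathsf P(x)-\mathsf Q(x)\big)_+\frac{dx}{x^2}. \tag{11}
$$

Let $z>0$ and write $\Lambda=\Lambda(\Delta)$. Apply the conditional law of large numbers to (6), using Step 1 to replace $h_k^\pm$ by one. For bounded Lipschitz $\varphi$, we obtain
$$
\sum_k\omega_k\varphi(m\omega_k)\to\frac1{2z}\int_{a_z}^{b_z}\mathbb E[\Lambda\varphi(x\Lambda)]\,dx
$$
in probability. The limit law has no atoms, so $\mathsf P(x)$ converges for every $x$. Since
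$$\int_{a_z}^{b_z}\Lambda\mathbf 1(x'\Lambda\le x)\,dx'=\min(b_z\Lambda,x)-\min(a_z\Lambda,x),$$
it follows that
$$
\mathsf P(x)-\mathsf Q(x)\to\frac{J_{b_z}(x)-J_{a_z}(x)}{2z},\qquad J_y(x):=\min(y,x)-\mathbb E\min(y\Lambda,x).
$$
By Jensen's inequality, $J_y\ge0$. Also $\int_0^\infty[\min(y,x)-\min(y',x)]\,x^{-2}dx=\log(y/y')$, so
$$
\int_0^\infty J_y(x)\frac{dx}{x^2}=-\mathbb E\log\Lambda=\frac\Delta2 .
$$
The last integrand in (11) vanishes for $x<mw_1$ and is at most $x^{-2}$. By dominated convergence, (11) tends in $L^1$ to a constant not exceeding $\Delta/(4z)$.

If $z=0$, then $\lambda_k=m\omega_k$, and the left side of (11) tends in $L^1$ to $\mathbb E(\Lambda-1)_+$.

Finally, $T$ differs from the sum of the conditional means in (10) by a martingale with variance $O(m^3)$. Summing (10) over the interactions proves (b). ∎

## 3 Optimality among all interaction schemes

Fix a transfer budget $\gamma\in(0,\infty)$. We say that a sequence of schemes is *within budget* if $\mathbb P(T>\gamma'\sigma^4)\to0$ for every $\gamma'>\gamma$. With the convention $\coth\infty=1$, put
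$$
s_*^2=\frac1{4\gamma}\coth\frac\mu{4\gamma}.
$$
This is (1) with $T=\gamma\sigma^4$ and $m=\mu\sigma^2$.

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold.*

*(a) For every sequence of schemes within budget, and every convex function $\varphi$ on $[0,\infty)$ that is finite on $(0,\infty)$,*
$$
\liminf_{n\to\infty}\mathbb E\varphi(R)\ge\mathbb E\varphi\big(\Lambda(s_*^2)\big).
$$
*In particular, $\liminf\operatorname{Var}R\ge e^{s_*^2}-1$.*

*(b) For any message sizes $B\to\infty$, the remaining parameters of GPR can be chosen, depending on $n$, so that it is within budget, $R\Rightarrow\Lambda(s_*^2)$ and $\operatorname{Var}R\to e^{s_*^2}-1$. If $\mu<\infty$, one takes $z=\mu/(4\gamma)$. If $\mu=\infty$, one uses only some of the processors.*

The proof uses the size-biased law $\tilde{\mathbb P}=R\cdot\mathbb P$ and the accumulated variance $A=\sum_t\alpha_t$.

*Proof.* (a) A convex function is, on $(0,\infty)$, an increasing limit of maxima of finitely many tangent lines. Since $\mathbb ER=1$, it is enough to treat $\varphi(x)=(x-K)_+$ with $K>0$.

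Fix $\gamma'>\gamma$. Modify the scheme so that it stops interacting once the number of transfers has exceeded $\gamma'\sigma^4$. The result is again a scheme, and it agrees with the original with probability tending to one. As $\mathbb E(R-K)_+=1-\mathbb E\min(R,K)$, the modification changes this expectation by $o(1)$.

Proposition 3.2 below shows that $\tilde{\mathbb P}(A<\tau)\to0$ for every $\tau<s_*^2-C(\gamma'-\gamma)$. For such $\tau>0$, Proposition 3.3 gives $\liminf\mathbb E(R-K)_+\ge\mathbb E(\Lambda(\tau)-K)_+$. Now let $\gamma'\downarrow\gamma$ and $\tau\uparrow s_*^2$.

(b) Let $\mu<\infty$ and $z=\mu/(4\gamma)$. Apply Theorem 2.3 with $\delta=1/i$ and $G=i^2$, for a fixed integer $i$. It gives
$$T/\sigma^4\le\gamma+C/i+o_{\mathbb P}(1),\qquad |s_n^2-s_*^2|\le C/i+o(1).$$
A diagonal argument, with $i\to\infty$ slowly enough, proves the claim. If $\mu=\infty$, use $\lfloor\mu'\sigma^2\rfloor$ processors, give the others weight zero, and let $\mu'\to\infty$ slowly. ∎

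**Proposition 3.2.** *Under Assumptions 1 and 2, suppose that the scheme stops interacting once its number of transfers has exceeded $\gamma'\sigma^4$. Then*
$$A\ge s_*^2-\bar f(\gamma'-\gamma)-o_{\tilde{\mathbb P}}(1),$$
*where the constant $\bar f$ depends only on $\gamma$ and $\mu$.*

*Proof.* We construct a small potential that only transfers can increase appreciably. Under $\tilde{\mathbb P}$, we have $S>0$ throughout. If an operation changes $S$ to $S'$, then $\tilde{\mathbb E}[\,\cdot\mid\text{past}]=\mathbb E[(S'/S)\,\cdot\mid\text{past}]$ for variables determined by the end of that operation.

*Step 1: the potential.* Put
$$a=s_*^2-\frac1{4\gamma},\qquad b=s_*^2+\frac1{4\gamma}.$$
If $\mu<\infty$, then $\log(b/a)=\mu/(2\gamma)$. If $\mu=\infty$, then $a=0$, and every term below containing the factor $ab$ is read as zero. Define
$$
\chi(x)=(x-a)_+(b-x)_+,\qquad f(x)=\int_a^b\min(x,u)\frac{2\chi(u)}{u^2}\,du .
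$$
The function $f$ is concave and non-decreasing, with $f(0)=0$ and $\tfrac12x^2f''(x)=-\chi(x)$. Its second derivative is locally Lipschitz on $(0,\infty)$, with $|f'''(x)|\le C/x^2$ almost everywhere. Its supremum is $\bar f=b^2-a^2-2ab\log(b/a)$. Since $b-a=1/(2\gamma)$,
$$
a+b-ab\mu-\gamma\bar f=\frac{a+b}2=s_*^2. \tag{12}
$$

Let $x_k=\sigma^2p_k$, so that $\sum_kx_k=\sigma^2$, and define
$$Y=\sigma^{-4}\sum_kf(x_k).$$
From $\chi(u)\le bu$ we get $f(x)\le2bx(1+\log_+(b/x))$. By concavity and Assumption 2,
$$
0\le Y\le\sigma^{-4}mf(\sigma^2/m)\le y:=2b\sigma^{-2}\big(1+\log_+(bm/\sigma^2)\big)\to0. \tag{13}
$$

*Step 2: interactions.* Let $\psi(x,s)=sf(x/s)$ and $\psi(x,0)=0$. This function is jointly concave, is non-decreasing in $x$, and vanishes at $x=0$. By Jensen's inequality, (I1) and (I2),
$$
\tilde{\mathbb E}\big[f(x'_k)\mathbf 1(k\notin\mathcal R)\mid\text{past}\big]=\mathbb E\Big[\psi\Big(\frac{\sigma^2U'_k\mathbf 1(k\notin\mathcal R)}S,\frac{S'}S\Big)\,\Big|\,\text{past}\Big]\le f(x_k).
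$$
The receivers contribute at most $\beta:=\min(\bar f|\mathcal R|/\sigma^4,y)$ to the new value $Y'$. Hence
$$
\tilde{\mathbb E}[Y'-Y\mid\text{past}]\le\tilde{\mathbb E}[\beta\mid\text{past}]. \tag{14}
$$
By the stopping rule, the sum of $\beta$ over all interactions is at most $\bar f\gamma'+y$. It differs from the sum of its conditional means by a martingale with variance at most $y(\bar f\gamma'+y)\to0$. So the right sides of (14) sum to at most $\bar f\gamma'+o_{\tilde{\mathbb P}}(1)$.

*Step 3: filter steps.* Step $t$ changes $x_k$ to $x'_k=x_k(1+\zeta_k)/(1+\bar\zeta)$, and the ratio $x_k'/x_k$ is bounded above and below. Taylor's formula gives
$$
(1+\bar\zeta)f(x'_k)=(1+\bar\zeta)f(x_k)+x_kf'(x_k)(\zeta_k-\bar\zeta)-\chi(x_k)(\zeta_k-\bar\zeta)^2+O\big(x_k(|\zeta_k|^3+|\bar\zeta|^3)\big).
$$
Write $q_k=q_t(\eta_k)$. By independence, $\mathbb E(\zeta_k-\bar\zeta)^2\ge(1-2p_k)q_k/M$. Also $p_k\le b/\sigma^2$ whenever $\chi(x_k)>0$. Taking expectations and summing over $k$,
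$$
\tilde{\mathbb E}[Y'-Y\mid\text{past}]\le-\frac1{\sigma^4M}\sum_k\chi(x_k)q_k+e,\qquad e:=\frac{C(\sigma^{-2}+M^{-1/2})}{\sigma^2M}. \tag{15}
$$
Since $n\le C_1\sigma^2M$, we have $ne\to0$.

Next, $\chi(x)\ge(x-a)(b-x)$, so $x^2+\chi(x)\ge(a+b)x-ab$ for all $x\ge0$. We claim that
$$
\big(x_k^2+\chi(x_k)\big)q_k\ge\big((a+b)x_k-ab\big)d_t-C\min(x_k,1)\,|q_k-d_t|. \tag{16}
$$
Let $c$ be the constant in Lemma 2.1(b). If $x_k\ge(a+b)/c$, that lemma gives $x_k^2q_k\ge(a+b)x_kd_t$. Otherwise $x_k^2+\chi(x_k)\le C\min(x_k,1)$, and (16) follows on replacing $q_k$ by $d_t$.

Recall that $\alpha_t=\sigma^{-4}M^{-1}\sum_kx_k^2q_k$. Combining (15), (16) and (2), the conditional drifts of $Y$ over all steps sum to at most
$$
A-(a+b)+ab\frac m{\sigma^2}+C\mathcal E+o(1),\qquad \mathcal E:=\frac1{\sigma^4M}\sum_{t,k}\min(x_k,1)\,|q_k-d_t|. \tag{17}
$$

*Step 4: the error $\mathcal E$.* Put $\ell=\lceil\sqrt M\rceil$. Call the pair $(t,k)$ *old* if $t\ge\ell$ and processor $k$ was not a receiver in any of the $\ell$ interactions preceding step $t$.

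Each interaction contributes at most $\ell\min(|\mathcal R|,\sigma^2)$ to the sum of $\min(x_k,1)$ over pairs that are not old. The first $\ell$ steps contribute at most $\ell\sigma^2$. By the stopping rule, these pairs contribute $O(\ell/M)$ to $\mathcal E$.

For old pairs, we have
$$
\tilde{\mathbb E}\sum_kp_k|q_k-d_t|\mathbf 1(\text{old})=\mathbb E\sum_kU_k|q_k-d_t|\mathbf 1(\text{old}).
$$
Condition backwards over the last $\ell$ steps, applying (I2) at each interaction. This bounds term $k$ by its value for a filter that runs without interaction from time $t-\ell$. During that run, the twisted weight changes by a factor with $L^2$ norm at most $(1+C/M)^{\ell/2}\le C$.

Since $\mathbb E\sum_kU_k=1$ at time $t-\ell$, Lemma 2.1(c) and Cauchy–Schwarz bound the display by $CM^{-1/2}$. Summing over $t$ and using $n\le C_1\sigma^2M$, we conclude that $\tilde{\mathbb E}\mathcal E\le CM^{-1/2}$.

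*Step 5: conclusion.* Number all steps and interactions consecutively. Let $Y_i$ be the successive values of $Y$, and let $D_i=\tilde{\mathbb E}[Y_i-Y_{i-1}\mid\text{past}]$.

By (14) and (15), $\tilde{\mathbb E}\sum_i(D_i)_+\le C$. By (13), it follows that $\tilde{\mathbb E}\sum_i(D_i)_-\le C+y$. The martingale part of $Y$ therefore has variance at most
$$
\tilde{\mathbb E}\sum_i(Y_i-Y_{i-1})^2=\tilde{\mathbb E}\Big[Y_{\rm end}^2-Y_0^2-2\sum_iY_{i-1}D_i\Big]\le y^2+2y(C+y)\to0.
$$
As $|Y_{\rm end}-Y_0|\le y$, we obtain $\sum_iD_i=o_{\tilde{\mathbb P}}(1)$. Step 2 and (17) now give
$$A\ge a+b-ab\mu-\bar f\gamma'-o_{\tilde{\mathbb P}}(1).$$
By (12), this is the claim. ∎

**Proposition 3.3.** *Under Assumption 1, if $M\to\infty$, then every sequence of schemes satisfies, for all $\tau,K>0$,*
$$
\liminf_{n\to\infty}\big[\mathbb E(R-K)_++\tilde{\mathbb P}(A<\tau)\big]\ge\mathbb E(\Lambda(\tau)-K)_+ .
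$$

*Proof.* Let $\Gamma(x,u)=\mathbb E(x\Lambda(u)-K)_+$. It is convex in $x$, non-decreasing in $u$, and satisfies $0\le\Gamma\le x$. With $\phi$ the standard normal density,
$$
\partial_u\Gamma=\tfrac12x^2\partial_x^2\Gamma=\frac x{2\sqrt u}\,\phi\Big(\frac{\log(x/K)+u/2}{\sqrt u}\Big).
$$
Hence $|x^3\partial_x^3\Gamma|+|\partial_u^2\Gamma|\le Cx$ for $u$ in any compact subset of $(0,\infty)$.

Fix $\varepsilon>0$ and let $A_t=\sum_{j<t}\alpha_j$. We follow the process $\Gamma(S,\varepsilon+(\tau-A_t)_+)$.

At an interaction, and at any step with $A_t\ge\tau$, its second argument is unchanged. By Jensen's inequality, its conditional mean does not decrease.

At a step with $A_t<\tau$, the second argument decreases from some $u\in[\varepsilon,\varepsilon+\tau]$ to at least $u-\alpha_t$. For large $M$ we have $\alpha_t\le\varepsilon/2$. Taylor's formula and (4) give
$$
\mathbb E\big[\Gamma(S(1+\bar\zeta),u-\alpha_t)\mid\text{past}\big]\ge\Gamma(S,u)-CS\alpha_tM^{-1/2}.
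$$
These errors have total expectation
$$CM^{-1/2}\,\tilde{\mathbb E}\sum_t\alpha_t\mathbf 1(A_t<\tau)\le CM^{-1/2}(\tau+C/M)\to0.$$

The process starts at $\Gamma(1,\varepsilon+\tau)\ge\mathbb E(\Lambda(\tau)-K)_+$. Its final value is at most
$$(R-K)_++R\,\mathbb E|\Lambda(\varepsilon)-1|+R\,\mathbf 1(A<\tau).$$
Take expectations, then let $n\to\infty$ and $\varepsilon\downarrow0$. ∎

Theorem 3.1 translates directly into a statement about PMMH. Consider a proposed move with exact Metropolis–Hastings ratio $\varrho$. At stationarity the current estimate is size-biased, so the move is accepted with probability $\mathbb E\min(R,\varrho R')$. Here $R$ and $R'$ are independent relative estimates at the current and proposed parameter values.

**Corollary 3.4.** *Suppose Assumptions 1 and 2 hold at both parameter values, and both schemes are within budget, with optimal log-variances $s_*^2$ and $s_*'^2$. For fixed $\varrho>0$,*
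$$
\limsup_{n\to\infty}\mathbb E\min(R,\varrho R')\le\mathbb E\min\big(\Lambda(s_*^2),\varrho\Lambda'(s_*'^2)\big),
$$
*where $\Lambda$ and $\Lambda'$ are independent. GPR, tuned as in Theorem 3.1(b), attains the bound.*

*Proof.* Theorem 3.1(a) gives $\mathbb E\min(R,x)\le\mathbb E\min(\Lambda(s_*^2),x)+o(1)$. The error is uniform in $x\ge0$, because both expectations are $1$-Lipschitz in $x$, the first is at most one, and the second tends to one as $x\to\infty$. Substitute $x=\varrho R'$ and apply Theorem 3.1(a) to the resulting concave function of $R'$. Attainment follows from Theorem 3.1(b) and uniform integrability. ∎

## 4 Unequal vs. equal weights

Let $\mu<\infty$. We measure communication by the rate $r=T/(m\sigma^2)$, and accuracy by the ratio $I$ of the log-variance to the centralised value $\sigma^2/m$. In these units, Theorem 3.1 says that the optimal trade-off is
$$
I_*(r)=\frac1{4r}\coth\frac1{4r}.
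$$
It is attained by a profile whose largest and smallest weights have limiting ratio $e^{1/(2r)}$.

With $z=0$, GPR reduces to periodic systematic resampling of the filters to equal weights. Suppose that $\Delta_j\to\Delta>0$ uniformly over the complete epochs. The ENF, as a fraction of $m$, then falls to $e^{-\Delta}$ before each interaction. Letting $G\to\infty$ slowly, Theorem 2.3 gives
$$
r=\frac{2\Phi(\sqrt\Delta/2)-1}\Delta,\qquad I=\frac{e^\Delta-1}\Delta,
$$
where $\Phi$ is now the standard normal distribution function. The table evaluates these limiting formulae; it does not report simulations.

| ENF fraction before interaction | Rate $r$ | $I$ with equal weights | $I_*(r)$ |
|---|---|---|---|
| 0.5 | 0.466 | 1.44 | 1.09 |
| 0.3 | 0.346 | 1.94 | 1.17 |
| 0.1 | 0.240 | 3.91 | 1.34 |
| 0.01 | 0.156 | 21.5 | 1.74 |

As $r\to0$, periodic equalisation has $I=\exp((1+o(1))/r)$, whereas $I_*(r)\sim1/(4r)$. As $r\to\infty$, the excess $I-1$ is asymptotic to $1/(4\pi r^2)$ with equal weights and to $1/(48r^2)$ at the optimum.

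This comparison concerns periodic equalisation. For the staged rule of AIRPF we have proved only the lower bound of Theorem 3.1(a). Our results also do not cover a fixed number of processors, schemes that couple the random numbers of different filters, or models outside Assumption 1, such as the change point example in [14].
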